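# Oracle efficiency of the adaptive normal-hypergeometric-inverted-beta priors in Gaussian-design regression with p ≫ n

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A default shrinkage prior should work without knowledge of how many signals there are or how large they are. We compare the Bayes estimator under the adaptive normal-hypergeometric-inverted-beta (ANHIB) prior with an oracle that knows the noise variance and the magnitudes of all coefficients, but not their positions or signs. The setting is normal linear regression with independent standard normal predictors, $p/n\to\infty$, $\log p=o(n)$, and a signal-to-noise ratio of at most $(p/n)^{o(1)}$. No sparsity is assumed. For every $\delta>0$, the posterior mean based on $(1+\delta)n$ observations predicts as well as the oracle based on $n$ observations, uniformly over the coefficients and up to a vanishing fraction of the response variance. Both risks are described by an explicit one-dimensional minimization. When the resulting value is away from its jumps and from zero, posterior predictive intervals also have asymptotically correct frequentist coverage. The results hold for a class of scale-invariant priors that includes the horseshoe.

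**KEYWORDS**
Global-local shrinkage; compound decision; permutation oracle; scale invariance; all-or-nothing phenomenon; predictive intervals

**2010 MATHEMATICS SUBJECT CLASSIFICATION**
62F15; 62C25; 62J07

## 1. Introduction

In a regression with many more predictors than observations, one rarely knows whether the response is driven by a few large effects, by many small ones, or by both. We consider the model

$$\mathbf Y=\mathbf X\theta^0+\sigma_0\boldsymbol\varepsilon,\qquad \theta^0\in\mathbb R^p,\quad \sigma_0>0,\tag{1}$$

where the entries of the $n\times p$ matrix $\mathbf X$ and of $\boldsymbol\varepsilon$ are independent standard normal variables. Both $\theta^0$ and $\sigma_0$ are unknown. An estimator $\tilde\theta$ is judged by its mean squared error in predicting a new response,

$$\mathrm{PE}(\tilde\theta)=\sigma_0^2+\|\tilde\theta-\theta^0\|^2 .$$

The natural unit for this error is the response variance $s_0^2=\sigma_0^2+\|\theta^0\|^2$.

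Most frequentist theory for (1) concerns the worst case over $k$-sparse vectors, with sharp constants when $k\log(p/k)/n\to0$ [1,2]. Compound decision theory sets a higher standard. It asks an estimator to compete, at each $\theta^0$, with an oracle that knows the coefficients up to their arrangement [3]. In the normal means model, nonparametric empirical Bayes methods meet this standard over large parameter sets [4,5]. These methods estimate the distribution of the coefficients from one observation per coordinate, which is not available when $p\gg n$.

Bayesian practice relies instead on priors with a few hyper-parameters, such as the horseshoe [6]. Contraction rates in regression are known under sparsity and conditions on the design [7,8], and precise risk results have been obtained for orthogonal designs [9]. Yu, Xu and Cao [10] proposed the ANHIB priors as a default for unknown sparsity levels and signal sizes. They asked for three properties: scale invariance, flexibility and adaptivity. Their theorems concern a single coordinate, and their evidence for adaptivity in high dimensions is numerical.

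Exact Bayes risks with $p\gg n$ have been computed when the law of the coefficients is known. Reeves, Xu and Zadik [11] proved an all-or-nothing transition for binary vectors with $o(\sqrt p)$ non-zero entries. Luneau, Barbier and Macris [12] obtained a variational formula for independent coefficients with a known finitely supported law, when the fraction of non-zero entries is of order $p^{-\lambda}$ with $0<\lambda<1/9$.

In this paper we prove that the ANHIB posterior mean meets the compound decision standard in (1), up to a factor $1+\delta$ in the sample size and an additive error $o(s_0^2)$. We assume that

$$n\to\infty,\qquad p/n\to\infty,\qquad \log p=o(n),\tag{2}$$

and that the parameter belongs to

$$\Theta_n=\{(\theta^0,\sigma_0):\ s_0^2/\sigma_0^2\le (p/n)^{\kappa_n}\},\tag{3}$$

where $\kappa_n\to0$ is any positive sequence. If $\kappa_n$ tends to zero slowly, then (3) allows every bounded signal-to-noise ratio. It places no restriction on the number of non-zero coefficients or on their relative sizes.

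The formula for the oracle risk has the form found in [12]. We establish it for arbitrary deterministic vectors throughout (2) and (3). The main result is that it is attained under a prior which knows nothing about $(\theta^0,\sigma_0)$ and may be badly misspecified. The key step is a risk identity for scale-invariant priors.

Section 2 describes the priors. Section 3 gives the oracle risk, the risk of the Bayes estimator and the coverage of predictive intervals. Section 4 works out two examples, and Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. Scale-invariant and flexible priors

Throughout, we write

$$L=\log(p/n),\qquad t_n=2L/n .$$

By (2), $L\to\infty$ and $t_n\to0$. A law on $\mathbb R^p$ is called *symmetric* if it is invariant under signed permutations of the coordinates.

### 2.1. Construction of the priors

The ANHIB$(a_0,b_0,\alpha_0,\beta_0)$ prior of [10] takes the coefficients to be conditionally independent, with

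$$\theta_i\mid\lambda_i,\sigma\sim N(0,c_n\sigma^2\lambda_i^2),$$

$$p(\lambda_i^2\mid a,b,\tau)\propto(\lambda_i^2)^{b-1}(1+\lambda_i^2)^{-(a+b)}\Big\{\frac1{\tau^2}+\Big(1-\frac1{\tau^2}\Big)\frac1{1+\lambda_i^2}\Big\}^{-1}.$$

The hyper-priors are independent:

$$a+b\sim \mathrm{Gamma}(a_0,b_0),\quad \frac a{a+b}\sim \mathrm{Beta}(\alpha_0,\beta_0),\quad \tau\sim C^+(0,1),\quad p(\sigma^2)\propto\frac1{\sigma^2}.$$

The constant $c_n$ records how the predictors are standardized. Columns of unit length correspond to $c_n=1/n$, and columns of unit variance to $c_n=1$.

We use only two features of this construction. They give a precise meaning to the first two requirements of [10].

**(S) Scale invariance.** The prior has the form $\theta=\sigma\gamma$, where $\sigma$ has measure $\mathrm d\sigma/\sigma$, and $\gamma$ is independent of $\sigma$ with a proper symmetric law $P$.

**(F) Flexibility.** For every positive sequence $\kappa_n\to0$ there is a sequence $\epsilon_n\to0$ such that, for large $n$,

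$$P(\|\gamma-g\|\le\epsilon_n)\ge\exp\{-(1+\epsilon_n)L\|g\|_0-\epsilon_nn\}$$

whenever $\|g\|_0\le\kappa_nn$ and $\|g\|\le e^{\kappa_nL}$. Here $\|g\|_0$ is the number of non-zero entries of $g$.

### 2.2. Prior mass near sparse vectors

**Theorem 2.1:** *Under (2), the following priors satisfy (S) and (F).*

(1) *The ANHIB prior with any fixed positive $a_0,b_0,\alpha_0,\beta_0$ and $c_n=1/n$. The choice $c_n=1$ is also allowed if $\log\log n=o(L)$.*

(2) *The prior of the form (S) with $\gamma_i=\tau\zeta_i$ and $\tau\sim C^+(0,1)$, where the $\zeta_i$ are independent with a fixed symmetric density of exact order $|x|^{-1-\nu}$ for $|x|\ge1$, and $0<\nu\le2$.*

**Proof:** See Section A.1 in the Appendix. ■

**Remark:** Part (2) includes the horseshoe and the Strawderman–Berger prior with a half-Cauchy global scale. Condition (F) involves only sparse vectors $g$. It requires no prior mass near the true parameter, which may be dense.

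## 3. Theoretical properties of the Bayes estimator

### 3.1. Risk of the oracle

Let $R_n^*(\theta^0,\sigma_0)$ be the Bayes risk, under the loss PE, when $\sigma_0$ is known and the coefficient vector is a uniformly random signed permutation of $\theta^0$. Every estimator that is equivariant under signed permutations of the predictors has risk at least $R_n^*$ at $(\theta^0,\sigma_0)$. This applies to ridge regression, the lasso and the usual shrinkage priors, even if they are tuned with knowledge of the true parameter.

Order the coefficients as $|\theta^0_{(1)}|\ge\dots\ge|\theta^0_{(p)}|$. For $t>0$, define

$$k_t=\mathop{\arg\min}_{0\le k\le p}\Big\{\log\Big(\sigma_0^2+\sum_{i>k}(\theta^0_{(i)})^2\Big)+tk\Big\},\qquad U(t)=\sigma_0^2+\sum_{i>k_t}(\theta^0_{(i)})^2,\tag{4}$$

taking the smallest minimizer in case of ties. Thus $U(t)$ is the prediction error obtained by recovering the $k_t$ largest coefficients and treating all others as noise. The function $U$ is non-decreasing.

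**Theorem 3.1:** *Assume (2) and fix $0<\delta<1$. Uniformly over $\Theta_n$,*

$$R_n^*\ge(1-o(1))\,U((1-\delta)t_n).$$

*More precisely, when the coefficient vector is a uniformly random signed permutation of $\theta^0$,*

$$\sup_{\tilde\theta}E\Big(1-\frac{\mathrm{PE}(\tilde\theta)}{U((1-\delta)t_n)}\Big)_+\to0,$$

*where the estimators may depend on $\sigma_0$ and on the ordered magnitudes.*

**Proof:** See Section A.3 in the Appendix. ■

### 3.2. Adaptivity to sparsity levels and signal sizes

Write $\langle\cdot\rangle$ for posterior expectation and $\hat\theta=\langle\theta\rangle$. A posterior contraction bound does not identify the risk of $\hat\theta$ in this problem. Individual draws may use many irrelevant predictors to fit the noise, and one has to show that these contributions cancel in the mean. The following identity accounts for the cancellation.

**Lemma 3.2:** *Suppose that (S) holds and $P(\|\gamma\|\le1)\ge e^{-n}$. For large $n$, the posterior is almost surely proper and, uniformly over all parameters with $s_0=1$,*

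$$E\,\mathrm{PE}(\hat\theta)+E\,\mathrm{Var}(\theta^\top\theta^0\mid\mathbf X,\mathbf Y)=E\big\langle\sigma^2+\theta^\top(\theta-\theta^0)\big\rangle+O(n^{-1/2}).\tag{5}$$

**Proof:** See Section A.4 in the Appendix. ■

The left side of (5) is quadratic in the posterior distribution. The right side is linear, so it can be evaluated by large deviation bounds. The identity comes from an analogue of Tweedie's formula [13] in which the design, rather than the response, is differentiated. It leads to our main result.

**Theorem 3.3:** *Assume (2), (S) and (F), and fix $0<\delta<1$. Uniformly over $\Theta_n$,*

$$U((1-\delta)t_n)-o(s_0^2)\ \le\ R_n^*\ \le\ E\,\mathrm{PE}(\hat\theta)\ \le\ U((1+\delta)t_n)+o(s_0^2).\tag{6}$$

*In particular, let $\hat\theta_m$ be the posterior mean based on $m=\lceil(1+\delta)n\rceil$ observations under any prior in Theorem 2.1. Then*

$$\limsup_{n\to\infty}\ \sup_{\Theta_n}\ \frac{E\,\mathrm{PE}(\hat\theta_m)-R_n^*}{s_0^2}\le0.\tag{7}$$

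**Proof:** See Section A.5 in the Appendix. ■

We add two remarks. First, (7) has no exceptional set. To first order, knowing the noise level and every signal magnitude is worth less than any fixed percentage of additional data.

Second, some bound on the signal-to-noise ratio is necessary for (7), whatever estimator is used. As $\sigma_0\to0$ with $n,p,\theta^0$ fixed, the oracle identifies the coefficient vector, because it has finitely many candidates. For $\theta^0$ uniform on the unit sphere, however, every estimator based on $m$ observations has average squared error at least $1-m/p$. This is because the component of $\theta^0$ in the kernel of $\mathbf X$ has conditional mean zero.

### 3.3. Coverage of predictive intervals

Call a sequence of parameters *regular* if $\liminf_nU(t_n)/s_0^2>0$ and

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \frac{U((1+\delta)t_n)-U((1-\delta)t_n)}{s_0^2}=0.$$

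The second condition keeps the sample size away from a phase transition of the oracle. Let $(x,y)$ be a new observation from (1), and let $z_{\alpha/2}$ be the upper $\alpha/2$ normal quantile.

**Theorem 3.4:** *Assume (2), (S) and (F). Along every regular sequence in $\Theta_n$:*

(1) *$\mathrm{PE}(\hat\theta)/U(t_n)\to1$ in mean, and $E\,\mathrm{PE}(\hat\theta)/R_n^*\to1$.*

(2) *The posterior predictive law of $(y-x^\top\hat\theta)/\sqrt{U(t_n)}$, given $\mathbf X,\mathbf Y$ and $x$, converges to $N(0,1)$ in Kolmogorov distance, in probability.*

(3) *For fixed $0<\alpha<1$, the equal-tailed $1-\alpha$ predictive interval has length $(2z_{\alpha/2}+o_P(1))\sqrt{U(t_n)}$. Its frequentist coverage, averaged over $(\mathbf X,\mathbf Y,x,y)$, tends to $1-\alpha$.*

**Proof:** See Section A.6 in the Appendix. ■

The theorem does not require the posterior to estimate $\sigma_0$ consistently. The posterior may divide the unexplained variation incorrectly between noise and small coefficients, but it gets their total right.

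## 4. Examples

### 4.1. Sparse signals in a dense background

Suppose that $k$ coefficients have squared size $A/k$, and that all others have squared size at most $t_n\sigma_0^2/2$. Let $w$ be $\sigma_0^2$ plus the sum of squares of these other coefficients. Keep $A$, $w$ and $\sigma_0$ fixed, and let $2k\log(p/n)/n\to c>0$.

For $t\ge t_n/2$, including a background coefficient lowers the logarithm in (4) by less than $t$, so none is included. The objective is concave in the number of included signals, so it is minimized by taking all of them or none. Theorem 3.3 gives

$$R_n^*,\ E\,\mathrm{PE}(\hat\theta)\ \longrightarrow\ \begin{cases}w,& c<\log(1+A/w),\\ w+A,& c>\log(1+A/w).\end{cases}$$

Thus the all-or-nothing threshold of [11,12] persists in the presence of a dense background, and the ANHIB estimator attains it without knowing $k$, $A$ or $w$. When $A/(w+A)<c<\log(1+A/w)$, no single signal is worth its penalty in (4), yet the group is recovered.

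### 4.2. The double-exponential prior

Scale invariance and a learned global scale are not sufficient without (F). The poor contraction of the Bayesian lasso posterior is known [7]. In our setting its posterior mean can miss the signal entirely.

**Proposition 4.1:** *Assume (2). Let $\sigma_0^2=1/2$, and let $\theta^0$ have $k=\lceil n/L^2\rceil$ entries equal to $(2k)^{-1/2}$ and all others zero. Then $R_n^*\to1/2$. Under the prior of the form (S) with $\gamma_i=\tau\zeta_i$, $\tau\sim C^+(0,1)$ and independent standard double-exponential $\zeta_i$,*

$$\liminf_{n\to\infty} E\,\mathrm{PE}(\hat\theta)\ge1=s_0^2.$$

**Proof:** See Section A.7 in the Appendix. ■

## 5. Discussion

In model (1), under (2) and (3), the first two requirements of [10] imply the third. A scale-invariant and flexible prior adapts to the whole profile of signal sizes, and no symmetric procedure improves on it at first order in the sense of (7). The horseshoe shares this property. Any advantage of learning the shape parameters must therefore appear at a finer scale or outside this regime.

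The results have three limitations. The remainder in (6) is $o(s_0^2)$, so (6) gives no rate when the oracle's estimation error is itself of that order. The proofs use independent Gaussian predictors, and correlated designs would need a different oracle. Finally, the theorems concern the exact posterior and say nothing about the mixing time of a sampler.

## Appendix. Proofs of the main theorems

Uniform statements are proved along an arbitrary sequence of parameters, and $n$ is always taken sufficiently large. By scale equivariance we assume that $s_0=1$. For a candidate $(\theta,\sigma)$ and a set $T$ of coordinates, put

$$s^2=\sigma^2+\|\theta\|^2,\qquad q=\theta^\top\theta^0,\qquad u_T=1-\|\theta^0_T\|^2,$$

$$V=\sigma^2+\sigma_0^2+\|\theta-\theta^0\|^2=s^2-2q+1\ge(s-1)^2.$$

Subvectors are padded with zeros when necessary. Define

$$\Lambda(\theta,\sigma)=(e/\sigma^2)^{n/2}\exp\{-\|\mathbf Y-\mathbf X\theta\|^2/(2\sigma^2)\}.$$

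Let $Z(B)$ be the integral of $\Lambda$ over $B$ with respect to the prior, and let $Z$ be the full integral. The posterior is $\Pi(B)=Z(B)/Z$. If $\mathbf Y-\mathbf X\theta$ is $N(m,w\mathbf I_n)$ given a $\sigma$-field $\mathcal F$, then Gaussian convolution gives

$$E(\Lambda\mid\mathcal F)=(e/v)^{n/2}\exp\{-\|m\|^2/(2v)\},\qquad v=\sigma^2+w.\tag{A1}$$

In particular, $E\Lambda=(e/V)^{n/2}$.

The minimum in (4) equals the minimum of $\log u_T+t|T|$ over all sets $T$. If $T$ comes within $\eta$ of this minimum and $t'>t$, then

$$\log u_T\le\log U(t')+\frac{\eta}{1-t/t'}.\tag{A2}$$

Indeed, let $D=\log u_T-\log U(t')$ and $j=k_{t'}-|T|$. The two optimality conditions are $D\le tj+\eta$ and $t'j\le D$, and they imply (A2). The case $\eta=0$ shows that $U$ is non-decreasing.

### A.1 Proof of Theorem 2.1

Property (S) is immediate. We first find a set of hyper-parameters, of prior probability $e^{-o(n)}$, on which the conditionally independent variables $x_i=\sqrt n\gamma_i$ satisfy

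$$E(x_i^2\wedge1)\le\frac{Cn}{pL},\qquad P(|x_i-y|\le1)\ge e^{-(1+o(1))L}(1+|y|)^{-3}\quad\text{for all }y.\tag{A3}$$

For the ANHIB prior, put $K=nc_n$ and $b_*=n/\{pL(1+\log K)\}=e^{-(1+o(1))L}$. Take

$$\tau\in[1,2],\qquad a+b\in[1/2,1],\qquad b/(a+b)\in[b_*,2b_*].$$

This set has probability $e^{-O(L)}$. On it, $a\in[1/3,1]$, $b\asymp b_*$, and the density of $\lambda_i^2$ at $r$ is of exact order $b\,r^{b-1}(1+r)^{-a-b}$. Splitting the integral at $1/K$ and $1$ gives

$$E(x_i^2\wedge1)\le E(K\lambda_i^2\wedge1)\le Cb(1+\log K).$$

Since $b\log K\to0$, the event $K\lambda_i^2/(1+|y|)^2\in[1,2]$ has probability at least $cb(1+|y|)^{-2}$. Given this event, $|x_i-y|\le1$ with probability at least $c/(1+|y|)$. This proves (A3).

For part (2), put $\tau'=\sqrt n\tau$ and require $\tau'^{\,\nu}pL^2/n\in[1,2]$. This has probability $e^{-O(\log p)}$. The tail assumption gives $E(x_i^2\wedge1)\le C\tau'^{\,\nu}\log(1/\tau')$ and $P(|x_i-y|\le1)\ge c\tau'^{\,\nu}(1+|y|)^{-1-\nu}$. Hence (A3) holds again.

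Now let $g$ be as in (F), with $m=\|g\|_0$. Given hyper-parameters in the chosen set, the event that $|x_i-\sqrt ng_i|\le1$ for all $i$ has probability at least

$$\{1-Cn/(pL)\}^p\,e^{-(1+o(1))Lm}\prod_{i}(1+\sqrt n|g_i|)^{-3}.$$

The first factor is $e^{-o(n)}$. For $m\ge1$, Jensen's inequality gives

$$\sum_i\log(1+\sqrt n|g_i|)\le m\log(2\sqrt{n/m})+\kappa_nLm=o(n)+o(L)m$$

uniformly in $g$. Conditionally on the event, the mean of $\|\gamma-g\|^2$ is at most $\kappa_n+2C/L=o(1)$. Markov's inequality now yields (F).

### A.2 Three auxiliary lemmas

The first lemma says that a symmetric random vector is very unlikely to correlate with a vector that has no large entries.

**Lemma A.1:** *Let $\zeta$ have a symmetric law with $\|\zeta\|\le1$. Let $x$ be fixed, with $\|x\|\le1$ and $\|x\|_\infty^2\le L/(Kn)$, where $1\le K\le e^{L/4}$. If $L$ exceeds an absolute constant and $\epsilon\ge1/L$, then*

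$$P(|x^\top\zeta|\ge2\epsilon)\le3\exp(-\epsilon^2Kn/4).$$

**Proof:** Put $J=ne^{L/4}$ and $I=\{i:x_i^2>1/J,\ \zeta_i^2>1/J\}$. Then $\sum_{i\notin I}x_i^2\zeta_i^2\le2/J$. Hoeffding's inequality for the random signs gives

$$P\Big(\Big|\sum_{i\notin I}x_i\zeta_i\Big|\ge\epsilon\Big)\le2e^{-\epsilon^2J/4}\le2e^{-\epsilon^2Kn/4}.$$

The sum over $I$ is at most $\|x\|_\infty|I|^{1/2}$ in absolute value. It is therefore below $\epsilon$ unless $|I|\ge j=\epsilon^2Kn/L$. Each of the two vectors has at most $J$ entries whose square exceeds $1/J$. By exchangeability and a union bound,

$$P(|I|\ge j)\le\{eJ^2/(pj)\}^{\lceil j\rceil}\le(eL^3e^{-L/2})^{\lceil j\rceil}\le e^{-jL/4}=e^{-\epsilon^2Kn/4}.\qquad■$$

The next lemma will be applied both to the oracle prior and to the shrinkage prior. Conditioning on the columns that carry the signal is also used in [11].

**Lemma A.2:** *Let $t=(1+o(1))t_n$, $\Phi(T)=\log u_T+t|T|$ and $z=\min_T\Phi(T)\le0$. Suppose that the prior is a probability measure supported on $\{s\le C_0\}$ and invariant under signed permutations of $\theta$. For fixed $\eta>0$, let $G_\eta$ be the set of $(\theta,\sigma)$ such that $|s^2-1|\le\eta$ and, for some $T$,*

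$$\Phi(T)\le z+\eta,\qquad|q-1+u_T|\le\eta.$$

*Then there is a constant $c>0$ such that, with probability tending to one,*

$$Z(\{V\ge\eta\}\setminus G_\eta)\le\exp(-nz/2-cn).$$

**Proof:** *Step 1: the conditional mean of the likelihood.* Let $S$ index the $k=\lceil n/\sqrt L\rceil$ largest entries of $\theta^0$ in absolute value. Put

$$\bar q=\theta_{S^c}^\top\theta^0_{S^c},\qquad \mathbf X_+=\big[\mathbf X_S,\ (\mathbf Y-\mathbf X_S\theta^0_S)/\sqrt{u_S}\big],$$

$$\theta_+=(\theta_S,\ \bar q/\sqrt{u_S}),\qquad\theta^0_+=(\theta^0_S,\ \sqrt{u_S}).$$

Then $\mathbf X_+$ is an $n\times(k+1)$ standard Gaussian matrix, $\|\theta^0_+\|=1$ and $\theta_+^\top\theta^0_+=q$. Given $\mathbf X_+$, the vector $\mathbf Y-\mathbf X\theta$ is normal with mean $\mathbf X_+(\theta^0_+-\theta_+)$ and covariance $(\|\theta\|^2-\|\theta_+\|^2)\mathbf I_n$.

The smallest singular value of $\mathbf X_+$ is at least $\sqrt n-\sqrt{k+1}-r$ with probability at least $1-e^{-r^2/2}$ [14]. Since $k=o(n)$, its square is at least $(1-\omega_n)n$ with probability tending to one, for some $\omega_n\to0$. We work on this event and put

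$$u=(1-\omega_n)\|\theta_+-\theta_+^0\|^2,\qquad v=s^2-\|\theta_+\|^2,\qquad I=\log v+u/v-1 .$$

By (A1), $E(\Lambda\mid\mathbf X_+)\le e^{-nI/2}$. Also $u+v\ge(1-\omega_n)V$. Hence, on $\{V\ge\eta\}$,

$$I\ge\log(u+v)-1\ge\log(\eta/2)-1.\tag{A4}$$

*Step 2: consequences of symmetry.* We have $\|\theta^0_{S^c}\|_\infty^2\le1/k\le\sqrt L/n$. Apply Lemma A.1 with $\zeta=\theta/s$, $K=\sqrt L$ and $\epsilon=L^{-1/8}$. The set $\{|\bar q|>2C_0L^{-1/8}\}$ has prior mass at most $3\exp(-nL^{1/4}/4)$. By (A4), its intersection with $\{V\ge\eta\}$ contributes at most $e^{-2n}$ to the conditional mean of $Z$.

Let $B$ be the rest of $\{V\ge\eta\}\setminus G_\eta$. Define $T(\theta,\sigma)=\{i\in S:\theta_i^2>s^2/n\}$. At most $n$ coordinates of $\theta$ exceed this level, so exchangeability gives

$$\text{prior mass of }\{T(\theta,\sigma)=T\}\le(n/p)^{|T|}=e^{-nt_n|T|/2}.\tag{A5}$$

For a point of $B$, write $T=T(\theta,\sigma)$ and $d=\|\theta_+-\theta^0_T\|^2$. Since $\|\theta_{S\setminus T}\|^2\le C_0^2k/n$, we have, uniformly on $B$,

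$$\|\theta_+-\theta^0_+\|^2=u_T+d-2\theta_{S\setminus T}^\top\theta^0_{S\setminus T}-2\bar q=u_T+d+o(1).\tag{A6}$$

*Step 3: a gap in the exponent.* We claim that $I+t_n|T|\ge z+6c$ on $B$ for some $0<c<1$ and all large $n$. Otherwise there is a subsequence of points in $B$ with $I+t_n|T|\le z+o(1)$.

By (A4) and $z\le0$, both $z$ and $t_n|T|$ are bounded along this subsequence. Since $\Phi(T)\ge z$, the number $u_T$ is bounded away from zero. Using (A6), we obtain

$$I+t_n|T|-z=\{\Phi(T)-z\}+\log\Big(1+\frac d{u_T}\Big)+\Big\{\frac uv-1-\log\frac uv\Big\}+o(1).$$

The three terms on the right are non-negative, so each tends to zero. Thus $d\to0$ and $v=u_T+o(1)$. It follows that

$$s^2=v+\|\theta_+\|^2=1+o(1),\qquad q=\|\theta^0_T\|^2+o(1)=1-u_T+o(1).$$

These points eventually belong to $G_\eta$, which is a contradiction.

Summing over $T\subset S$ and using (A5), we find $E\{Z(B)\mid\mathbf X_+\}\le2^k\exp(-nz/2-3cn)$. Since $k=o(n)$ and $z\le0$, Markov's inequality completes the proof. ■

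**Lemma A.3:** *Suppose that (S) holds and $P(\|\gamma\|\le1)\ge e^{-n}$. Then $0<Z<\infty$ almost surely, and there are absolute constants $c,c_0,C>0$ such that*

$$EZ^{-2c}\le e^{Cn},\qquad E\,\Pi(s>r)\le(C/r)^{cn}\quad(r\ge2),$$

*and $Z(s<c_0)\le e^{-n}$ with probability tending to one. In particular, $E\langle s^j\rangle$ is bounded for each fixed $j>0$.*

**Proof:** Given $\gamma$, we have $\mathrm d\sigma/\sigma=\mathrm ds/s$. Put $y=\|\mathbf Y\|^2/n$ and $v=s^2-q^2$. By (A1) and the inequality $ve^{x/v}\ge v+x$,

$$E(\Lambda\mid\mathbf Y)=(e/v)^{n/2}\exp\Big\{-\frac{ny(1-q)^2}{2v}\Big\}\le\Big\{\frac e{(y\wedge1)V}\Big\}^{n/2}.$$

For $s\le1/2$ we have $v\le s^2$ and $(1-q)^2\ge1/4$. The middle expression is therefore integrable at $s=0$ with respect to $\mathrm ds/s$. If $y\ge1/2$ and $c_0$ is small, its integral over $s<c_0$ is at most $e^{-2n}$. Markov's inequality gives the assertion about $Z(s<c_0)$.

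Since $V\ge\max\{\sigma_0^2,(s-1)^2\}$, the last expression shows that $Z<\infty$ almost surely and that

$$E\{Z(s>r)\mid\mathbf Y\}\le(C/r)^n(y\wedge1)^{-n/2},\qquad r\ge2.$$

Take $c=1/40$. The set $\{1\le\sigma\le2,\ \|\gamma\|\le1\}$ has prior mass at least $e^{-n}\log2$. On this set the entries of $\mathbf Y-\mathbf X\theta$ have variance at most $9$, so $E\Lambda^{-2c}\le e^{Cn}$. Jensen's inequality gives $EZ^{-2c}\le e^{Cn}$. Finally,

$$E\,\Pi(s>r)\le E\{Z(s>r)/Z\}^c\le\{EZ(s>r)^{2c}\,EZ^{-2c}\}^{1/2}\le(C/r)^{cn}.$$

The last step uses Jensen's inequality given $\mathbf Y$ and the chi-square bound $E(y\wedge1)^{-cn}\le e^{Cn}$. ■

### A.3 Proof of Theorem 3.1

*Step 1: reduction.* Reveal the positions and signs of the $k_{(1-\delta)t_n}$ largest coefficients, and subtract their contribution from $\mathbf Y$. By (3) and (4), their number is $o(n)$, so removing them changes $L$ by $o(1)$. The remaining vector is again a uniform signed permutation. Rescale its response variance $U((1-\delta)t_n)$ to one. After halving $\delta$ and doubling $\kappa_n$, we may assume that

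$$\sigma_0^2\ge e^{-\kappa_nL},\qquad\log(1/u_T)\le(1-\delta)t_n|T|\quad\text{for all }T.\tag{A7}$$

Let $\mu$ be the uniform law on signed permutations of $\theta^0$, with $\sigma=\sigma_0$. In this section, $Z$ and $\Pi$ refer to $\mu$. We show that the overlap $q$ between the true vector and a posterior draw tends to zero. By symmetry, we may fix the true vector at $\theta^0$ when computing the law of $q$.

The ratio $Z/\Lambda(0,1)$ is the density of the mixture law of $(\mathbf X,\mathbf Y)$ with respect to the law under which $\mathbf Y\sim N(0,\mathbf I_n)$ is independent of $\mathbf X$. Under the mixture law, this ratio is below $1/n$ with probability at most $1/n$. This is the usual planting argument [15]. By symmetry the same bound holds at $\theta^0$, and hence

$$\log Z\ge-o_P(n).\tag{A8}$$

*Step 2: candidates with $V\ge\eta$.* Apply Lemma A.2 with $t=t_n$. By (A7), $z=0$ and $\log(1/u_T)\le\Phi(T)/\delta$. Together with (A8), this gives

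$$E\,\Pi(V\ge\eta,\ |q|>\eta+\eta/\delta)\to0.\tag{A9}$$

*Step 3: candidates with $V<\eta$.* We claim that, if $\eta$ is small enough in terms of $\delta$, then

$$\mu(\|\theta-\theta^0\|^2\le r)\le r^{(1+\delta/4)n/2},\qquad\sigma_0^2\le r\le\eta.\tag{A10}$$

Put $\ell=\log(1/r)\le\kappa_nL$, $h^2=rL/n$ and $A=\{i:|\theta^0_i|>h\}$.

Suppose first that $t_n|A|\ge(1+\delta/2)\ell$. If $\|\theta-\theta^0\|^2\le r$, then $|\theta_i|>h/2$ for all but at most $4n/L$ indices in $A$. The vector $\theta$ has at most $4/h^2\le n/r$ entries of this size. The probability in (A10) is therefore at most

$$2^{|A|}\{n/(rp)\}^{|A|-4n/L}\le\exp\Big[-\frac n2\{(1-o(1))t_n|A|-8\}\Big].$$

This proves (A10) in the first case, provided that $\ell\ge64/\delta$.

Suppose next that $t_n|A|<(1+\delta/2)\ell$. Then (A7) gives $u_A\ge r^{1-\delta/2}$. Clip the entries of $\theta^0$ and $\theta$ to $[-h,h]$, obtaining $x$ and $x'$. The vector $x'$ is a uniform signed permutation of $x$, and

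$$\|x\|^2\ge u_A-\sigma_0^2\ge r^{1-\delta/2}/2\ge r.$$

Clipping does not increase distances, so $\|\theta-\theta^0\|^2\le r$ implies $x^\top x'\ge\|x\|^2/2$. Apply Lemma A.1 to $x/\|x\|$ and $x'/\|x\|$, with $K=r^{-\delta/2}/2$ and $\epsilon=1/4$. The probability is at most $3\exp(-nr^{-\delta/2}/128)\le r^n$. This completes the proof of (A10).

Divide $\{V<\eta\}$ into the shells $r/2\le V<r$, where $r=\eta2^{-j}$. Only shells with $r\ge\sigma_0^2$ are non-empty. By (A1) and (A10),

$$EZ(V<\eta)\le\sum_{j\ge0}\{2e(\eta2^{-j})^{\delta/4}\}^{n/2}\le e^{-n}$$

for small $\eta$. By (A8), $E\,\Pi(V<\eta)\to0$. Combining this with (A9) and letting $\eta\downarrow0$, we obtain $E\langle q^2\rangle\to0$.

*Step 4: conclusion.* Let the true vector $\theta^*$ be drawn from $\mu$. Given the data, $\theta^*$ and a posterior draw are independent with the same law. Hence

$$E\|\langle\theta\theta^\top\rangle\|_F^2=E\langle q^2\rangle\to0.$$

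Write an arbitrary estimator as $\tilde\theta=\|\tilde\theta\|e$, where $e$ is a unit vector. Then $\mathrm{PE}(\tilde\theta)\ge1-(e^\top\theta^*)^2$, and $E(e^\top\theta^*)^2\le E\|\langle\theta\theta^\top\rangle\|_F\to0$. Undoing the rescaling proves the theorem.

### A.4 Proof of Lemma 3.2

Propriety follows from Lemma A.3. Put $\xi=\mathbf X^\top\mathbf Y/\|\mathbf Y\|$, and let $\mathbf X_\perp$ be the projection of the columns of $\mathbf X$ onto the orthogonal complement of $\mathbf Y$. Given $\mathbf Y$ and $\mathbf X_\perp$,

$$\xi=\|\mathbf Y\|\theta^0+\Sigma^{1/2}g,\qquad\Sigma=\mathbf I_p-\theta^0\theta^{0\top},\qquad g\sim N(0,\mathbf I_p).$$

The matrix $\Sigma$ is positive definite because $\sigma_0>0$. With $\rho=1/\sigma$, define for $j=0,1,2$

$$Z_j(\xi)=\int\!\!\int_0^\infty\gamma^{\otimes j}\rho^{n-1-j}\exp\Big\{-\frac{(\rho\|\mathbf Y\|-\xi^\top\gamma)^2+\|\mathbf X_\perp\gamma\|^2}2\Big\}\,\mathrm d\rho\,\mathrm dP(\gamma).$$

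Then $\langle\theta^{\otimes j}\rangle=Z_j/Z_0$. After the substitution $w=\rho\|\mathbf Y\|-\xi^\top\gamma$, the variable $\xi$ enters only through $\{(w+\xi^\top\gamma)_+/\|\mathbf Y\|\}^{n-1-j}$.

If $\gamma^{\otimes j}$ is replaced by $\|\gamma\|^j$, the resulting integrals are convex in $\xi$. They are finite almost everywhere by Lemma A.3, and hence are finite and locally bounded everywhere. By Fubini's theorem, $Z_0$ and $Z_1$ are locally Lipschitz, with $\nabla Z_j=(n-1-j)Z_{j+1}/\|\mathbf Y\|$. Therefore

$$\|\mathbf Y\|\,\nabla_\xi\hat\theta=\Gamma,\qquad\Gamma=(n-2)\langle\theta\theta^\top\rangle-(n-1)\hat\theta\hat\theta^\top.\tag{A11}$$

Next, the $\rho$-derivative of $\rho^{n-2}\exp\{-(\rho\|\mathbf Y\|-\xi^\top\gamma)^2/2\}$ integrates to zero. This gives

$$\|\mathbf Y\|\,\xi^\top\hat\theta=\|\mathbf Y\|^2-(n-2)\langle\sigma^2\rangle.\tag{A12}$$

We use the first- and second-order Stein identities [16,17]. If $f:\mathbb R^p\to\mathbb R^p$ is locally Lipschitz and $E\|f(g)\|^2+E\|\nabla f(g)\|_F^2<\infty$, then $\Delta=g^\top f(g)-\operatorname{div}f(g)$ satisfies

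$$E\Delta=0,\qquad E\Delta^2=E\|f(g)\|^2+E\operatorname{tr}\{(\nabla f(g))^2\}.$$

Apply these identities conditionally to $f=\|\mathbf Y\|\Sigma^{1/2}\hat\theta$. By (A11), its Jacobian is the symmetric matrix $\Sigma^{1/2}\Gamma\Sigma^{1/2}$, and Lemma A.3 supplies the moments. Thus

$$E\Delta=0,\qquad E\|\Sigma^{1/2}\Gamma\Sigma^{1/2}\|_F^2\le E\Delta^2.\tag{A13}$$

By (A11) and (A12),

$$\Delta=\|\mathbf Y\|^2(1-\langle q\rangle)-(n-2)\langle s^2-q^2\rangle+(n-1)(\|\hat\theta\|^2-\langle q\rangle^2).$$

Put $H=s^2-q=\sigma^2+\theta^\top(\theta-\theta^0)$. Since $\mathrm{PE}(\hat\theta)=1-2\langle q\rangle+\|\hat\theta\|^2$ and $\|\mathbf Y\|^2\sim\chi^2_n$, we obtain

$$\Delta/n=\mathrm{PE}(\hat\theta)+\mathrm{Var}(q\mid\mathbf X,\mathbf Y)-\langle H\rangle+O(n^{-1/2}).\tag{A14}$$

By Lemma A.3, the remainder has this order in every fixed moment norm. Taking expectations proves (5).

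### A.5 Proof of Theorem 3.3

The first inequality in (6) is Theorem 3.1. The second holds because $\hat\theta$ is equivariant under signed permutations. It remains to prove the third.

Take $\epsilon_n$ from (F), put $t=(1+\epsilon_n)t_n$, and define $\Phi$ and $z$ as in Lemma A.2. Let $T$ minimize $\Phi$. Since $\Phi(T)\le0$ and $u_T\ge e^{-\kappa_nL}$, we have $|T|\le\kappa_nn$. Consider the set

$$\sqrt{u_T}\le\sigma\le(1+1/n)\sqrt{u_T},\qquad\|\gamma-\theta^0_T/\sigma\|\le\epsilon_n.$$

By (F), its prior mass is at least $(2n)^{-1}\exp(-nt|T|/2-\epsilon_nn)$.

The prior average of $\|\mathbf X(\theta-\theta^0_T)\|^2$ over this set has expectation at most $4n\epsilon_n^2u_T$. Also $\|\mathbf Y-\mathbf X\theta^0_T\|^2\sim u_T\chi_n^2$. Hence the average of $\|\mathbf Y-\mathbf X\theta\|^2$ is $nu_T(1+o_P(1))$. Jensen's inequality gives

$$\log Z\ge-\frac n2\log u_T-\frac{nt|T|}2-o_P(n)=-\frac{nz}2-o_P(n).\tag{A15}$$

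By Lemma A.3 and (A15), the posterior concentrates on $\{c_0\le s\le C_0\}$ for a fixed $C_0$. On this set the prior is $\log(C_0/c_0)$ times a probability measure to which Lemma A.2 applies. Thus, for every $\eta>0$,

$$E\,\Pi(\{V<\eta\}\cup G_\eta)\to1.$$

On $\{V<\eta\}$ we have $|s-1|\le\sqrt\eta$ and $H\le\eta+\sqrt\eta$. On $G_\eta$ we have $|s^2-1|\le\eta$, and (A2) gives

$$H\le e^{3\eta/\delta}U((1+\delta)t_n)+2\eta.$$

Lemma A.3 provides uniform integrability. Letting $\eta\downarrow0$, we obtain

$$E\langle|s^2-1|\rangle\to0,\qquad E\big\langle\{H-U((1+\delta)t_n)\}_+\big\rangle\to0.\tag{A16}$$

The upper bound in (6) now follows from (5).

For (7), note that $t_m=(1+o(1))t_n/(1+\delta)$, and that $\Theta_n$ satisfies (3) at sample size $m$ with $2\kappa_n$ in place of $\kappa_n$. Choose $\delta'>0$ such that $(1+\delta')/(1+\delta)<1-\delta'$. Then $U((1+\delta')t_m)\le U((1-\delta')t_n)$ for large $n$. Apply the upper bound in (6) at sample size $m$ and the lower bound at sample size $n$, both with $\delta'$.

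### A.6 Proof of Theorem 3.4

By passing to subsequences, we may assume that $U(t_n)\to u>0$. Regularity, Theorem 3.1 and (A16) give

$$E\{u-\mathrm{PE}(\hat\theta)\}_+\to0,\qquad E\langle(H-u)_+\rangle\to0.$$

Comparing these relations with (5), we obtain

$$E|\mathrm{PE}(\hat\theta)-u|\to0,\qquad E\langle|H-u|\rangle\to0,\qquad E\,\mathrm{Var}(q\mid\mathbf X,\mathbf Y)\to0.\tag{A17}$$

Together with (6), this proves part (1). By (A16) and (A17), $\langle q\rangle\to1-u$ in probability. Hence $\|\hat\theta\|^2=\mathrm{PE}(\hat\theta)-1+2\langle q\rangle\to1-u$ in probability.

By (A14), (A17) and Lemma A.3, $E\Delta^2=o(n^2)$. Let $Q$ be the posterior covariance matrix of $\theta$, so that $\Gamma=(n-2)Q-\hat\theta\hat\theta^\top$. Then (A13) gives $\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F\to0$ in probability. Since $\mathbf I_p=\Sigma+\theta^0\theta^{0\top}$,

$$\|Q\|_F\le\|Q^{1/2}\Sigma Q^{1/2}\|_F+\theta^{0\top}Q\theta^0=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F+\mathrm{Var}(q\mid\mathbf X,\mathbf Y)\to0$$

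in probability.

Let $(\theta,\sigma)$ and $(\theta',\sigma')$ be independent posterior draws. It follows that $\hat\theta^\top(\theta-\hat\theta)$ and $(\theta-\hat\theta)^\top(\theta'-\hat\theta)$ tend to zero in probability. Consequently,

$$\sigma^2+\|\theta-\hat\theta\|^2=s^2-\|\hat\theta\|^2+o_P(1)\to u,\qquad\sigma^2+\sigma'^2+\|\theta-\theta'\|^2\to2u.$$

We finish with the projection argument of Diaconis and Freedman [18]. The predictive law of $y-x^\top\hat\theta$ has characteristic function

$$\chi(r)=\big\langle\exp\{\mathrm ir\,x^\top(\theta-\hat\theta)-r^2\sigma^2/2\}\big\rangle.$$

Integrating over $x\sim N(0,\mathbf I_p)$ and using the last two limits, we find $E\chi(r)\to e^{-r^2u/2}$ and $E|\chi(r)|^2\to e^{-r^2u}$. Hence

$$E\int|\chi(r)-e^{-r^2u/2}|^2e^{-r^2}\,\mathrm dr\to0.$$

The predictive law therefore converges weakly in probability to $N(0,u)$. The limiting distribution function is continuous, so part (2) follows.

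The endpoints of the predictive interval are thus $x^\top\hat\theta\pm z_{\alpha/2}\sqrt u+o_P(1)$. Under the true model, given $(\mathbf X,\mathbf Y)$, we have $y-x^\top\hat\theta\sim N(0,\mathrm{PE}(\hat\theta))$. Part (3) now follows from (A17).

### A.7 Proof of Proposition 4.1

Since $t_nk\to0$, we have $U((1\pm\delta)t_n)=1/2$ for large $n$. Theorems 2.1 and 3.3 give $R_n^*\to1/2$.

Under the double-exponential prior, $P(\|\gamma\|\le1)\ge c/\sqrt p\ge e^{-n}$, so Lemma A.3 applies. Also $|q|/s\le|\zeta^\top\theta^0|/\|\zeta\|$. Since $E\zeta_1^2=2$ and $Ee^{\zeta_1/2}=4/3$, Chernoff's bound shows that, for fixed $\eta>0$,

$$P(|q|>\eta s)\le e^{-cp}+2(4/3)^k\exp\{-\eta\sqrt{kp/2}\}.$$

Because $p/n\to\infty$ and $kp/n^2\to\infty$, this is eventually smaller than $e^{-Kn}$ for every fixed $K$.

We have $E\Lambda\le(2e)^{n/2}$. By Lemma A.3, $Z\ge e^{-Cn}$ with probability tending to one, and $E\,\Pi(s>C_0)\to0$ for a fixed $C_0$. Hence $E\,\Pi(|q|>\eta s,\ \eta\le s\le C_0)\to0$. On $\{s<\eta\}$ we have $|q|<\eta$. Letting $\eta\downarrow0$ and using the moment bounds of Lemma A.3, we obtain $E\langle|q|\rangle\to0$. The result follows from $\mathrm{PE}(\hat\theta)\ge1-2\langle q\rangle$.
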